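# Deviation inequalities for empirical regression by splitting the sample: the independent case

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the two main deviation inequalities of Barrera and Gobet for independent samples whose distributions may vary. Both follow from one lemma, which is proved by conditioning on a part of the sample and on its complement. The argument uses Jensen's and Markov's inequalities and the bound $\cosh x\le e^{x^2/2}$. It needs no ghost sample, no contraction principle and no concentration theorem.

The original statements are recovered with all their constants and for all values of their parameters. The restrictions on the sample size, the numerical prefactors and one of the two terms of the regression inequality can be dropped, and the remaining bounds can be squared. As an application, we recover the same authors' $L^2$ error estimate for truncated least squares.

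KEYWORDS: empirical processes, relative deviations, symmetrization, covering numbers, least-squares regression

MSC2020: 60E15, 62G08, 68Q32

## 1 Introduction

We first describe the inequalities to be proved and the idea of the proof. We then discuss earlier work and fix the notation.

### 1.1 Description of the problem

Let $Z_k=(X_k,Y_k)$, $1\le k\le n$, be independent random vectors in $\mathbb R^d\times\mathbb R$ with square-integrable responses $Y_k$, and let $\Phi_k(X_k)=\mathbb E[Y_k\mid X_k]$. The excess loss of a function $f$ at the $k$-th observation is

$$g_f^k(x,y):=|f(x)-y|^2-|\Phi_k(x)-y|^2. \tag{1.1}$$

To analyse least squares over a family $\mathcal F$, one compares the empirical average of (1.1) with its expectation, uniformly in $f\in\mathcal F$. Rates of order $(\log n)/n$ are obtained by allowing an error proportional to that expectation.

Barrera and Gobet prove such a comparison in [BG19, Theorem 2.3], with explicit constants and expected empirical covering numbers. Their proof depends on a companion inequality for nonnegative functions, [BG19, Theorem 2.2]. Our aim is to prove both results directly.

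### 1.2 An example motivating the method

In both results the quantity to control is a supremum of sums $\sum_k(a_k+\mathbb E b_k)$, where $a_k$ and $b_k$ depend on $f$ and $Z_k$. For two observations, independence gives

$$(a_1+\mathbb Eb_1)+(a_2+\mathbb Eb_2)=\mathbb E[a_1+b_2\mid Z_1]+\mathbb E[b_1+a_2\mid Z_2].$$

The sums $a_1+b_2$ and $b_1+a_2$ involve $f$ only through its values on the observed sample, so an empirical cover applies to them. The two conditional expectations are also independent. For general $n$ we shall write the same identity for each subset of the indices and average over the subsets.

### 1.3 Background results in the literature

The i.i.d. versions of the two inequalities are [GKKW02, Theorems 11.6 and 11.4], which go back to Haussler [Hau92] and to Lee, Bartlett and Williamson [LBW96]. The proofs in [BG19] refine that line of argument. For nonnegative functions they use a ghost sample, a measurable choice of a deviating function, Chebyshev's inequality, random signs, a cover and Hoeffding's inequality. For regression they symmetrize again, apply the first inequality to the squared losses to control empirical variances, take another cover and apply Bernstein's inequality. The results are developed further in [BG21, Bar22].

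The shortest approach we know to bounds of this type uses shifted and offset processes, see [Weg03, LRS15, ZH16]. It is the work closest to ours. In particular, the idea of letting a negative quadratic term absorb the fluctuations of the squared loss is taken from Liang, Rakhlin and Sridharan [LRS15, Theorem 3 and Lemma 5]. Their bound in expectation uses a ghost sample and contraction arguments. Tail bounds have been obtained with a further ingredient: a lower isometry assumption in [LRS15], symmetrization through Chebyshev's inequality in [ZH16], and an exponential Efron–Stein inequality in [KRV22]. These papers treat i.i.d. data and do not state the inequalities of [BG19].

Other ingredients of our proof also have precedents.

- Deriving tail bounds from symmetrization by Jensen's inequality is classical, see for instance [Pan03]. Portier [Por26] recently used it to prove relative deviation bounds for i.i.d. samples, in terms of shatter coefficients on a double sample.
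- Conditions of the form $e^a+e^b\le2$ occur in the fast-rate bounds of [YSR19, SZ20].
- Averaging over a subset of indices and its complement is a standard device in decoupling, see [Ver18, Section 6.1].

**Our contribution.** Our argument is still a symmetrization, since subsets of indices play the role of random signs. It shortens the arguments above in two ways, and it gives stronger conclusions than [BG19].

1. *One sample.* The identity of Section 1.2 replaces the ghost sample and the exchange of coordinates. We have not seen it used for this purpose.
2. *One supremum and one cover.* The loss and its quadratic offset are handled together by a pointwise inequality between two real numbers. There is no contraction step, no estimate of empirical variances and no separate argument for the tails.
3. *Stronger bounds.* We obtain [BG19, Theorems 2.2 and 2.3] for every $n$ and with smaller right-hand sides (Corollaries 2.4 and 2.5). We also obtain [BG19, Theorem 3.1] without its upper bound on $\lambda$ (Corollary 3.2).

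### 1.4 Notation and organisation of the paper

We mostly keep the notation of [BG19].

i) For a sequence $\mathbf h=(h_k)_{k\le n}$ of functions of $x$ or of $(x,y)$,
$$A_n\mathbf h:=\frac1n\sum_{k=1}^nh_k(Z_k),\qquad \mu_n\mathbf h:=\frac1n\sum_{k=1}^n\int h_k\,\mathrm d\mathbb P_{Z_k}.$$
A single function is identified with a constant sequence. We write $\mathbf g_f=(g_f^k)_k$ and $\mathbf\Phi=(\Phi_k)_k$.

ii) $\mathcal F$ is a nonempty family of sequences $\mathbf f=(f_k)_{k\le n}$ of Borel functions $\mathbb R^d\to\mathbb R$. It is always *pointwise measurable*: each member is the pointwise limit of a sequence from a fixed countable subfamily.

iii) $\mathcal N_1(\delta,\mathcal F,X_{1:n})$ is the least number of closed balls of radius $\delta$ that cover $\mathcal F$ for the seminorm $A_n|\cdot|$. The centres need not belong to $\mathcal F$. We set
$$N_{\mathcal F}(\delta):=\mathbb E\,\mathcal N_1(\delta,\mathcal F,X_{1:n})\in[1,\infty].$$
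The covering number is used only as a pointwise upper bound for a random variable, so this may be read as an outer expectation if necessary.

iv) $T_Bv:=\max(-B,\min(v,B))$. For a family of single functions, $V_{\mathcal F}$ is the VC dimension of the subgraphs $\{(x,y):y\le f(x)\}$, $f\in\mathcal F$.

**Organisation of the paper.** Section 2 proves the deviation inequalities and is self-contained. Section 3 treats least squares, and quotes one standard bound on covering numbers.

## 2 Uniform deviation inequalities

We begin with the lemma that carries the probabilistic part of the argument. Each of the two theorems then follows from a choice of two functions of a real variable.

### 2.1 Nonasymptotic bounds (Theorems 2.2 and 2.3)

**Lemma 2.1.** *For $k\le n$, let $a_k(v)$ and $b_k(v)$ be Borel functions of $(Z_k,v)$, and let $J_k$ be a closed interval depending on $Z_k$. Assume that there are constants $L,M$ such that, almost surely and for every $k$:*

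*(i) $f_k(X_k)\in J_k$ for all $\mathbf f\in\mathcal F$;*

*(ii) on $J_k$, the functions $a_k$ and $b_k$ are $L$-Lipschitz and bounded in absolute value by $M$;*

*(iii) on $J_k$, $(a_k-b_k)^2\le-4(a_k+b_k)$.*

*Write $a_k^{\mathbf f}:=a_k(f_k(X_k))$ and $b_k^{\mathbf f}:=b_k(f_k(X_k))$, and let*

$$S:=\sup_{\mathbf f\in\mathcal F}\sum_{k=1}^n\big(a_k^{\mathbf f}+\mathbb E b_k^{\mathbf f}\big).$$

*Then, for every $\delta>0$,*

$$\mathbb E e^S\le\big(N_{\mathcal F}(\delta)\,e^{nL\delta}\big)^2. \tag{2.1}$$

*Proof.* By (i), (ii) and bounded convergence, all the suprema can be restricted to the countable subfamily of $\mathcal F$. They are therefore bounded random variables.

▷ *Splitting.* For $I\subset\{1,\dots,n\}$, let $\mathbb E_I$ be the conditional expectation given $(Z_k)_{k\in I}$, and put

$$R_I:=\sup_{\mathbf f\in\mathcal F}\Big(\sum_{k\in I}a_k^{\mathbf f}+\sum_{k\notin I}b_k^{\mathbf f}\Big).$$

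By independence, every $\mathbf f$ satisfies

$$\sum_{k\in I}a_k^{\mathbf f}+\sum_{k\notin I}\mathbb Eb_k^{\mathbf f}\le\mathbb E_IR_I.$$

Adding the same inequality for $I^c$ and taking the supremum gives $S\le\mathbb E_IR_I+\mathbb E_{I^c}R_{I^c}$. These two terms are independent, so the conditional Jensen inequality yields

$$\sqrt{\mathbb Ee^S}\le\sqrt{\mathbb Ee^{R_I}\;\mathbb Ee^{R_{I^c}}}\le\tfrac12\big(\mathbb Ee^{R_I}+\mathbb Ee^{R_{I^c}}\big).$$

Averaging over all subsets $I$, we obtain

$$\sqrt{\mathbb Ee^S}\le\mathbb E\Big[2^{-n}\sum_Ie^{R_I}\Big]. \tag{2.2}$$

▷ *Covering.* We may assume $N_{\mathcal F}(\delta)<\infty$. Fix the sample and a $\delta$-cover $\mathbf h^1,\dots,\mathbf h^m$ with $m=\mathcal N_1(\delta,\mathcal F,X_{1:n})$. Let $v_k^j$ be the point of $J_k$ nearest to $h_k^j(X_k)$. By (i), each $\mathbf f$ has an index $j$ with $\sum_k|f_k(X_k)-v_k^j|\le n\delta$. Hence, by (ii),

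$$e^{R_I}\le e^{nL\delta}\sum_{j=1}^m\ \prod_{k\in I}e^{a_k(v_k^j)}\prod_{k\notin I}e^{b_k(v_k^j)}.$$

Summing over $I$ gives

$$2^{-n}\sum_Ie^{R_I}\le e^{nL\delta}\sum_{j=1}^m\prod_{k=1}^n\frac{e^{a_k(v_k^j)}+e^{b_k(v_k^j)}}2. \tag{2.3}$$

Each factor in the product is at most one by (iii), because

$$\frac{e^a+e^b}2=e^{(a+b)/2}\cosh\frac{a-b}2\le\exp\Big(\frac{a+b}2+\frac{(a-b)^2}8\Big).$$

Thus (2.3) is at most $me^{nL\delta}$, and (2.2) gives (2.1). □

We now state the two inequalities, each with a free covering radius.

**Theorem 2.2.** *Let $B>0$ and assume that all the functions $f_k$, $\mathbf f\in\mathcal F$, take values in $[0,B]$. For $u=\pm1$ and all $\eta,s,\delta>0$,*

$$\begin{aligned}&\mathbb P\big(\exists\mathbf f\in\mathcal F:\ u(A_n\mathbf f-\mu_n\mathbf f)>s+\eta(A_n\mathbf f+\mu_n\mathbf f)\big)\\&\qquad\le\Big[N_{\mathcal F}(\delta)\exp\Big(-\frac{\eta n}B\big(s-2(1+\eta)\delta\big)\Big)\Big]^2.\end{aligned} \tag{2.4}$$

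**Theorem 2.3.** *Let $\mathcal F$ be a family of functions $\mathbb R^d\to\mathbb R$ and let $B>0$. Assume that, for all $f\in\mathcal F$ and $k\le n$,*

$$|Y_k-f(X_k)|+|Y_k-\Phi_k(X_k)|\le B\quad\text{a.s.} \tag{2.5}$$

*For $u=\pm1$ and $\varepsilon>0$, let*

$$W:=\sup_{f\in\mathcal F}\big\{u(\mu_n\mathbf g_f-A_n\mathbf g_f)-\varepsilon\mu_n\mathbf g_f\big\}.$$

*Then, for all $s,\delta>0$,*

$$\mathbb P(W>s)\le\Big[N_{\mathcal F}(\delta)\exp\Big(-\frac{2\varepsilon n}{(2+\varepsilon)^2B^2}\big(s-4B(1+\varepsilon)\delta\big)\Big)\Big]^2, \tag{2.6}$$

$$\mathbb EW\le\frac{(2+\varepsilon)^2B^2}{2\varepsilon n}\log N_{\mathcal F}(\delta)+4B(1+\varepsilon)\delta. \tag{2.7}$$

The statements of Barrera and Gobet follow by substitution. In the next two corollaries the parameters range over the same sets as theirs:

$$\alpha>0,\qquad\varepsilon,\rho\in(0,1),\qquad c,\gamma,\gamma'>1.$$

We abbreviate $\kappa:=1-1/\gamma'$ and $\Gamma:=2\gamma/(\gamma-1)>2$.

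**Corollary 2.4.** *Under the hypotheses of Theorem 2.2, for every $n\ge1$,*

$$\begin{aligned}&\mathbb P\big(\exists\mathbf f\in\mathcal F:(1-\varepsilon)A_n\mathbf f-(1+\varepsilon)\mu_n\mathbf f>\alpha\varepsilon\big)\\&\qquad\le N_{\mathcal F}\Big(\frac{\alpha\varepsilon(c-1)}{2\gamma'(c-\varepsilon)}\Big)\exp\Big(-\frac{2\varepsilon^2(1-1/c)^2}{(2-(1+1/c)\varepsilon)^2}\,\frac{\kappa\alpha n}B\Big),\end{aligned} \tag{2.8}$$

$$\begin{aligned}&\mathbb P\big(\exists\mathbf f\in\mathcal F:(1-\varepsilon)\mu_n\mathbf f-(1+\varepsilon)A_n\mathbf f>\alpha\varepsilon\big)\\&\qquad\le N_{\mathcal F}\Big(\frac{\alpha\varepsilon(c-1)}{2\gamma'c(1+\varepsilon)}\Big)\exp\Big(-\frac{2\varepsilon^2(1-1/c)^2}{(2+(1+1/c)\varepsilon)^2}\,\frac{\kappa\alpha n}B\Big).\end{aligned} \tag{2.9}$$

This contains [BG19, Theorem 2.2], where both right-hand sides are multiplied by $\Gamma$ and a lower bound on $n$ is assumed.

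**Corollary 2.5.** *Under the hypotheses of Theorem 2.3, for $u=\pm1$ and every $n\ge1$,*

$$\begin{aligned}&\mathbb P\big(\exists f\in\mathcal F:u(\mu_n\mathbf g_f-A_n\mathbf g_f)>\varepsilon(\alpha+\mu_n\mathbf g_f)\big)\\&\qquad\le N_{\mathcal F}\Big(\frac{\kappa\alpha\varepsilon\rho}{4B(\kappa\varepsilon(1-\varepsilon)+1+\varepsilon)}\Big)\exp\Big(-\frac{(1-\varepsilon)\kappa^2(1-\rho)\varepsilon^2\alpha n}{2B^2(\frac13\kappa\varepsilon(1-\varepsilon)+1+\varepsilon)^2}\Big).\end{aligned} \tag{2.10}$$

This contains [BG19, Theorem 2.3]. That theorem assumes a lower bound on $n$, and bounds the same probability by $\Gamma$ times the right-hand side of (2.10) plus a further nonnegative term.

### 2.2 Proof of Theorem 2.2

Let $t:=2\eta/B$ and take

$$J_k=[0,B],\qquad a_k(v)=t(u-\eta)v,\qquad b_k(v)=-t(u+\eta)v.$$

Conditions (i) and (ii) of Lemma 2.1 hold with $L=t(1+\eta)$. Condition (iii) holds because, on $[0,B]$,

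$$(a_k-b_k)^2=4t^2v^2\le8t\eta v=-4(a_k+b_k).$$

The event in (2.4) is $\{S>tns\}$. Its probability is at most $e^{-tns}\,\mathbb Ee^S$, and (2.1) gives the result. □

### 2.3 Proof of Theorem 2.3

Take the interval given by the hypothesis,

$$J_k:=\{v:|Y_k-v|+|Y_k-\Phi_k(X_k)|\le B\}.$$

By pointwise measurability, (2.5) holds for all $f$ outside a single null set, which is condition (i). Put

$$g_k(v):=(v-Y_k)^2-(\Phi_k(X_k)-Y_k)^2,\qquad q_k(v):=(v-\Phi_k(X_k))^2.$$

The difference $g_k(v)-q_k(v)$ equals $2(v-\Phi_k(X_k))(\Phi_k(X_k)-Y_k)$. Conditioning on $X_k$ therefore shows that

$$\mathbb E\,q_k(f(X_k))=\mathbb E\,g_k(f(X_k)). \tag{2.11}$$

On $J_k$, the three numbers $|v-Y_k|$, $|v-\Phi_k(X_k)|$ and $|v+\Phi_k(X_k)-2Y_k|$ are at most $B$. Since $|g_k(v)|$ is the product of the last two, we have on $J_k$

$$|g_k|,\ q_k\le B\sqrt{q_k}\le B^2,\qquad |g_k'|,\ |q_k'|\le2B. \tag{2.12}$$

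Now choose

$$t:=\frac{4\varepsilon}{(2+\varepsilon)^2B^2},\qquad a_k:=-tu\,g_k,\qquad b_k:=t(u\,g_k-\varepsilon q_k).$$

By (2.12), condition (ii) holds with $L=2Bt(1+\varepsilon)$. So does condition (iii):

$$(a_k-b_k)^2=t^2(2ug_k-\varepsilon q_k)^2\le t^2(2+\varepsilon)^2B^2q_k=4t\varepsilon q_k=-4(a_k+b_k).$$

By (2.11), $S=tnW$. Lemma 2.1 thus gives

$$\mathbb Ee^{tnW}\le N_{\mathcal F}(\delta)^2\,e^{4Btn(1+\varepsilon)\delta}.$$

Markov's inequality yields (2.6), and Jensen's inequality yields (2.7). □

### 2.4 Proof of Corollaries 2.4 and 2.5

A probability bounded by $w^2$, with $w\ge0$, is also bounded by $w$. We may therefore omit the squares in (2.4) and (2.6). In each case below, $\delta$ is the covering radius in the inequality being proved.

▷ *Inequality (2.8).* Put $D:=2-(1+1/c)\varepsilon>0$ and $\eta:=\varepsilon(1-1/c)/D$. Then

$$1-\eta=\frac{2(1-\varepsilon)}D,\qquad1+\eta=\frac{2(1-\varepsilon/c)}D,\qquad\delta=\frac{\alpha\eta}{\gamma'(1+\eta)}.$$

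Since $\mu_n\mathbf f\ge0$, any $\mathbf f$ realizing the event in (2.8) satisfies

$$(1-\eta)A_n\mathbf f-(1+\eta)\mu_n\mathbf f>2\alpha\varepsilon/D\ge2\alpha\eta.$$

Apply (2.4) with $u=1$ and $s=2\alpha\eta$. The exponent is $-2\eta^2\kappa\alpha n/B$, which is the one in (2.8).

▷ *Inequality (2.9).* Apply (2.4) with $u=-1$, $\eta=\varepsilon$ and $s=\alpha\varepsilon$. Here $s-2(1+\varepsilon)\delta\ge\kappa\alpha\varepsilon$. The exponent is therefore at most $-\varepsilon^2\kappa\alpha n/B$, which is smaller than the one in (2.9).

▷ *Inequality (2.10).* Apply (2.6) with $s=\alpha\varepsilon$. It suffices to note that $s-4B(1+\varepsilon)\delta\ge(1-\rho)\alpha\varepsilon$ and that

$$\frac2{(2+\varepsilon)^2}\ge\frac1{2(1+\varepsilon)^2}\ge\frac{(1-\varepsilon)\kappa^2}{2(\frac13\kappa\varepsilon(1-\varepsilon)+1+\varepsilon)^2}.\qquad\square$$

**Remark 2.6.** If the squares are kept, the same substitutions prove (2.8)–(2.10) with their right-hand sides squared.

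## 3 Application to least-squares regression

In this section $\mathcal F$ consists of functions $\mathbb R^d\to\mathbb R$, and $\widehat\Phi_n$ is a measurable choice of a minimizer of $\sum_k|f(X_k)-Y_k|^2$ over $\mathcal F$. Since (2.7) already bounds an expectation, no integration of tails is needed.

### 3.1 An $L^2$ error estimate (Theorem 3.1)

**Theorem 3.1.** *Let $B>0$ and assume that $|Y_k|\le B$ a.s. for all $k$. Let $\lambda>1$ and $K:=8(3\lambda-1)^2/(\lambda-1)$. For every $\delta>0$,*

$$\mathbb E\,\mu_n|T_B\widehat\Phi_n-\mathbf\Phi|^2\le\frac{KB^2}n\log N_{T_B\mathcal F}(\delta)+16(2\lambda-1)B\delta+\lambda\inf_{f\in\mathcal F}\mu_n|f-\mathbf\Phi|^2. \tag{3.1}$$

For families of finite VC dimension this gives [BG19, Theorem 3.1]. The additional hypothesis $\lambda\le(3+\sqrt{1+8c})/4$ made there is not needed.

**Corollary 3.2.** *Assume also that $1\le V:=V_{\mathcal F}<\infty$, that $c>1$, and that $n\ge\exp((c^2-71)/(4V))$. Then*

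$$\mathbb E\,\mu_n|T_B\widehat\Phi_n-\mathbf\Phi|^2\le\frac{B^2}n\theta_0\big(1+\theta_1+V(\theta_2+\log\theta_2)\big)+\lambda\inf_{f\in\mathcal F}\mu_n|f-\mathbf\Phi|^2, \tag{3.2}$$

*where*

$$\begin{aligned}\theta_0&:=32\Big(\tfrac13\big(1-\tfrac1c\big)\big(1-\tfrac1\lambda\big)+2\lambda-1\Big)^2\Big(\frac c{c-1}\Big)^3\frac\lambda{\lambda-1},\\ \theta_1&:=\log\big(6(c+1)(2c+3)\big),\\ \theta_2&:=\log\frac{24en}r,\qquad r:=\frac{c-1/c}{1+\sqrt{1+c(c+1)/n}}.\end{aligned}$$

### 3.2 Proof of Theorem 3.1 and Corollary 3.2

▷ *Inequality (3.1).* The family $T_B\mathcal F$ is pointwise measurable and satisfies (2.5) with $4B$ in place of $B$. Let $W$ be the supremum in Theorem 2.3 for this family, with $u=1$ and $\varepsilon=1-1/\lambda$. Then

$$\lambda W=\sup_{h\in T_B\mathcal F}(\mu_n\mathbf g_h-\lambda A_n\mathbf g_h).$$

Truncation does not increase the empirical loss, because $|Y_k|\le B$. By (2.11) and the definition of $\widehat\Phi_n$, every $f\in\mathcal F$ therefore satisfies

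$$\mu_n|T_B\widehat\Phi_n-\mathbf\Phi|^2=\mu_n\mathbf g_{T_B\widehat\Phi_n}\le\lambda W+\lambda A_n\mathbf g_{T_B\widehat\Phi_n}\le\lambda W+\lambda A_n\mathbf g_f.$$

Take expectations, use (2.7) and $\mathbb EA_n\mathbf g_f=\mu_n|f-\mathbf\Phi|^2$, and take the infimum over $f$. This gives (3.1), since $8\lambda(2+\varepsilon)^2/\varepsilon=K$ and $\lambda(1+\varepsilon)=2\lambda-1$.

▷ *Bounding the covering number.* We use Haussler's bound [Hau95, Corollary 3]: if a family of $[0,1]$-valued functions has subgraphs of VC dimension at most $V$, then for any probability measure $Q$ and any $0<\tau\le1$ it is covered by at most $e(V+1)(2e/\tau)^V$ balls of radius $\tau$ in $L^1(Q)$.

We have $V_{T_B\mathcal F}\le V$. Indeed, each point $(x,y)$ of a set shattered by the truncated subgraphs satisfies $-B<y\le B$, and then $y\le T_Bf(x)$ is equivalent to $y\le f(x)$.

The definition of $r$ gives $r\le c/2$ and $r\le\sqrt n$, so that $\theta_2\ge4+\frac12\log n$. Choose $\delta:=Br/(6n)=4eBe^{-\theta_2}$. After rescaling $[-B,B]$ to $[0,1]$, we obtain

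$$\log N_{T_B\mathcal F}(\delta)\le1+\log(V+1)+V\theta_2\le1+\theta_1+V(\theta_2+\log\theta_2)=:H.$$

The first two terms on the right of (3.1) thus add up to at most

$$\frac{B^2}n\Big(KH+\frac43(2\lambda-1)c\Big). \tag{3.3}$$

▷ *Comparing the constants.* Since $\theta_1\ge\log60>4$, the hypothesis on $n$ gives

$$H\ge9+\frac V2\log n\ge9+\frac{c^2-71}8>\frac{c^2}8.$$

From $2(2\lambda-1)\ge3\lambda-1$ and $(c/(c-1))^3\ge1+3/c$, we get $\theta_0\ge K(1+3/c)$. Also $K\ge8(2\lambda-1)$. Therefore

$$\theta_0H\ge KH+\tfrac38Kc\ge KH+3(2\lambda-1)c.$$

Hence (3.3) is at most $B^2\theta_0H/n$, which proves (3.2). □
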